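# What High-Order Noise Reveals in Closed Loop: Minimax Exponents under a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In closed loop, the covariance of semi-parametric methods such as weighted null-space fitting reflects only the excitation supplied by the reference. We determine how much any estimator can gain from the noise that circulates in the loop. We consider a scalar loop with Gaussian noise, a known stable controller, and a reference of power $N^{-\kappa}$, where $N$ is the sample size. The unknown noise filter has order at most $\mu\log N$, bounded gain and inverse gain, and poles and zeros in a known disc of radius $\rho$. Some poles of the plant or of the closed loop lie outside this disc, and these are simple and distinct. We prove matching upper and lower bounds for the local minimax risk. They involve two exponents $\alpha_-\le\alpha_+$, given by an extremal problem for Green potentials. If $\kappa<\alpha_-$, which includes a reference of fixed power, the semi-parametric risk can be reduced by the fraction $N^{-(\alpha_--\kappa)+o(1)}$ and by no more. If $\alpha_-<\kappa<1$, it can be reduced by a constant fraction. Without a reference, the minimax mean-squared error is $N^{-(1-\alpha_+)+o(1)}$. The pair of exponents equals that of an infinite-order noise class if and only if $\mu\ge 1/(4\log(1/\rho))$.

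## 1 Introduction

Under feedback, the plant input has two sources: the reference, and the noise returned by the controller. When the noise model has a known order, the prediction error method (PEM) draws information from both, and it attains the Cramér–Rao bound for Gaussian noise (Ljung, 1999). The noise alone may even suffice for identification (Gevers et al., 2009). Methods based on several least-squares steps reach the accuracy of PEM, again with known orders (Galrinho et al., 2019a; Mu, 2026).

As the order of the noise model grows, the information from the noise disappears (Forssell and Ljung, 1999). For unit noise variance, the covariance becomes $M^{-1}/N$, where $M$ involves only the part of the input caused by the reference. Galrinho, Rojas and Hjalmarsson (2019b) obtain this covariance with semi-parametric weighted null-space fitting (WNSF), and describe it as optimal for an infinite-order noise model. The explanation is that the noise reaches the output through the product $SH$ of the sensitivity function and the noise filter. A sufficiently flexible $H$ absorbs any change in $S$.

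This argument does not say how flexible $H$ must be, or how much information is left. The main simulation of Galrinho et al. (2019b) shows why the question matters. Its noise impulse response is long, but it decays like $e^{-0.2k}$, faster than both the plant and the closed loop. A filter with fast dynamics can imitate the displacement of a slow pole only approximately. The discrepancy is most valuable when the reference is weak, as is desirable when excitation is costly (Bombois et al., 2006).

In this paper, the noise filter has order at most $\mu\log N$ and its poles and zeros lie in $|z|\le\rho$. Prior knowledge of a stability margin is customary in worst-case identification (Helmicki et al., 1991). We assume Gaussian noise, a known stable controller, and simple slow poles. We then obtain:

1. the exact exponent of the largest possible improvement on $M^{-1}/N$, in the local minimax sense;
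2. the exponent of the reference power below which this covariance ceases to be optimal to first order;
3. the exponent of the minimax error for every polynomial reference power, and for no reference;
4. the noise order, $\log N/(4\log(1/\rho))$, from which these exponents equal those of an infinite-order class.

The covariance results cited above, like the geometric analysis of Hjalmarsson and Mårtensson (2011), give first-order limits for a fixed experiment. In those limits the noise information is either proportional to $N$ or invisible. To our knowledge, the intermediate powers of $N$ found here have not been determined before.

Our proofs use ideas from two other areas. The first is stable analytic continuation, where power laws follow from the three-circles theorem (Miller, 1970; Demanet and Townsend, 2019; Grabovsky and Hovsepyan, 2020; Trefethen, 2020). Our infinite-order exponent is this classical one. The order constraint leads to a different extremal problem, for which we place poles according to a potential, as in rational approximation (Walsh, 1969; Saff and Totik, 1997). The second area is second-order minimax estimation (Bickel, 1981; Golubev and Härdle, 2000; Dalalyan et al., 2006), from which we take the idea of improving an efficient estimate by a small shrinkage. The lower bounds use the van Trees argument (Gill and Levit, 1995).

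Section 2 gives the assumptions, and Section 3 the estimator. Section 4 states the results, which Section 5 evaluates in two examples. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

- $q^{-1}$ is the delay operator, and $D_\rho=\{z:|z|\le\rho\}$.
- For a filter $f$, $\|f\|_\infty$ is its maximum modulus on the unit circle, and $\|f\|_1$ is the $\ell^1$ norm of its impulse response.
- $\mathcal T(f)$ is the $N\times N$ lower-triangular Toeplitz matrix of $f$. Its norm is at most $\|f\|_\infty$.
- $c$ and $C$ are positive constants that may change between expressions. A term $O(N^{-\infty})$ decays faster than every power of $N$.
- $\xi\prec x_N$, or $\xi=O_\prec(x_N)$, means that $\mathbb P(\|\xi\|>N^\epsilon x_N)=O(N^{-\infty})$ for each $\epsilon>0$, uniformly over the systems considered.
- A positive measure $\nu$ in the unit disc has mass $|\nu|$ and Green potential
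$$U^\nu(z)=\int g(z,\zeta)\,d\nu(\zeta),\qquad g(z,\zeta)=\log\left|\frac{1-\bar\zeta z}{z-\zeta}\right|.$$

### 2.2 Assumptions

The system starts at rest and satisfies
$$y_t=G(q,\theta)u_t+H(q)e_t,\qquad u_t=-K(q)y_t+r_t,\qquad t=1,\dots,N,$$
where the $e_t$ are independent standard Gaussian variables. The plant is
$$G=\frac LF=\frac{l_1q^{-1}+\dots+l_{m_l}q^{-m_l}}{1+f_1q^{-1}+\dots+f_{m_f}q^{-m_f}},\qquad m_l\ge1,$$
and $\theta\in\mathbb R^d$ collects its $d=m_f+m_l$ coefficients. The controller $K=K_n/K_d$ is known and stable, with coprime polynomials $K_n,K_d$ in $q^{-1}$ and $K_d$ monic. Put
$$P=FK_d+LK_n,\qquad S=FK_d/P,\qquad V=SH.$$
Then $y_t=GSr_t+Ve_t$. The input is determined by $y$ and $r$, so it carries no further information.

**Assumption 1 (Plant and slow modes).** A radius $\rho\in(0,1)$ and a point $\theta_o$ are fixed. At $\theta_o$, the polynomials $F$ and $P$ are stable, and $z^{m_f}F(z)$ and $z^{m_l}L(z)$ are coprime. The product $FP$ has no zero on $|z|=\rho$. It has at least one zero in $|z|>\rho$, and all such zeros are simple.

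We call these zeros the *slow modes* and denote them by $a_j$, $j\in\mathcal A$. They extend to smooth functions $a_j(\theta)$ near $\theta_o$. The modes moved by a subspace $\mathcal V\subset\mathbb R^d$ are indexed by
$$\mathcal A_{\mathcal V}=\{j:\ \partial_v a_j(\theta_o)\ne0\text{ for some }v\in\mathcal V\}.$$
Since $F$ and $P$ are affine in $\theta$, the other slow modes are exactly constant on $\theta_o+\mathcal V$.

Every slow mode has a non-zero gradient. A zero of $F$ is moved by $f_1$. A zero of $P$ is moved by $l_1$, because otherwise it would be a zero of $K_n$, hence of $F$, and would not be simple in $FP$.

**Assumption 2 (Noise filter).** Constants $\mu\in(0,\infty]$ and $c_H>1$ are fixed. The filter $H$ is real, $H(\infty)=1$, and $H$ belongs to the following class $\mathcal H_\mu$.

- If $\mu<\infty$, then $H$ is rational of order at most $\mu\log N$, its poles and zeros lie in $D_\rho$, and $c_H^{-1}\le|H|\le c_H$ on the unit circle.
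- If $\mu=\infty$, then $H$ is analytic and $c_H^{-1}\le|H|\le c_H$ in $|z|>\rho$.

In both cases, for each $\rho_1>\rho$,
$$|\log H(z)|\le C\log N\quad\text{on }|z|\ge\rho_1. \tag{1}$$

**Assumption 3 (Reference).** The reference is known. Either $r_t=0$, in which case we set $\kappa=\infty$, or $r_t=N^{-\kappa/2}\bar r_t$ with $\kappa\ge0$. The sequence $\bar r_t$ is deterministic and bounded. Its sample autocovariances converge at the rate $\sqrt{\log N/N}$, uniformly in the lag, to those of a spectrum bounded above and away from zero.

We write $\Lambda=N^{1-\kappa}$. Galrinho et al. (2019b) consider a reference of fixed power, $\kappa=0$.

### 2.3 The semi-parametric benchmark

The information supplied by the reference is
$$M_N(\theta,H)=\sum_{t=1}^N\psi_t\psi_t^\top,\qquad \psi_t=H^{-1}S\,\nabla_\theta G\,r_t.$$
For a fixed system and $\kappa=0$, $M_N/N$ tends to the matrix $M$ of the introduction. Let
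$$\mathcal P_N=\{\theta:\|\theta-\theta_o\|\le1/\log N\}\times\mathcal H_\mu.$$
With infima over all estimators, define
$$\mathcal E_N=\inf_{\hat\theta}\sup_{\mathcal P_N}\mathbb E\|\hat\theta-\theta\|^2,\qquad
\mathcal R_N=\inf_{\hat\theta}\sup_{\mathcal P_N}\mathbb E\big[(\hat\theta-\theta)^\top M_N(\theta,H)(\hat\theta-\theta)\big].$$
An unbiased estimate with the semi-parametric covariance $M_N^{-1}$ has normalized risk $d$. Thus $d-\mathcal R_N$ measures how far that covariance can be improved.

## 3 Estimation Algorithm

The purpose of the following estimator is to show that the lower bounds are sharp. It uses knowledge of $\mathcal P_N$, and we make no claim about its computational cost.

Let $n=\lceil\log^2N\rceil$, and let $\eta(\theta)\in\mathbb R^n$ contain the first $n$ impulse-response coefficients of $GS$. Let $X$ be the $N\times n$ matrix with entries $r_{t-k}$, and $\Pi$ the orthogonal projection onto its range. Finally, let $\Theta$ be a sufficiently small fixed closed ball around $\theta_o$.

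**Algorithm 1.**

1. Compute $\hat w=(I-\Pi)y$ and
$$\hat\Phi(\omega)=\sum_{|k|\le n}\Big(\frac1N\sum_{t=1}^{N-|k|}\hat w_t\hat w_{t+|k|}\Big)e^{-ik\omega}.$$
From a countable dense subset of $\mathcal P_N$, choose $(\tilde\theta,\tilde H)$ that minimizes $\|\hat\Phi-|\tilde V|^2\|_\infty$ to within $1/N$. Here $\tilde V=S(q,\tilde\theta)\tilde H$.

2. Compute
$$\hat\theta^r\in\arg\min_{\vartheta\in\Theta}\big\|\mathcal T(\tilde V^{-1})(y-X\eta(\vartheta))\big\|^2.$$

3. For $\gamma,\delta>0$ chosen in Appendix D, compute $\hat\theta=\hat\theta^r-\gamma\Lambda^{-1}\nabla\Psi(\hat\theta^r)$, where
$$\Psi(\vartheta)=\sum_{j\in\mathcal A}\sqrt{1+|a_j(\vartheta)-a_j(\tilde\theta)|^2/\delta^2}.$$

Step 1 estimates the plant from the noise alone, and Step 2 from the response to the reference. Step 3 pulls the slow modes of the second estimate towards those of the first. The pull is bounded because we do not know which modes Step 1 has estimated best. Steps 2 and 3 are used only when $\kappa<1$.

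## 4 Theoretical Analysis

### 4.1 The exponents

Call a positive measure $\nu$ on $D_\rho$ *admissible* if $|\nu|\le4\mu$ and $U^\nu\le1$ in the unit disc. For a non-empty set $\mathcal B\subset\mathcal A$, let
$$\alpha(\mathcal B)=\sup_{\nu\text{ admissible}}\ \min_{j\in\mathcal B}U^\nu(a_j),$$
and let $\alpha(\emptyset)=1$. Define
$$\alpha_-=\alpha(\mathcal A),\qquad \alpha_+=\max_{\dim\mathcal V=1}\alpha(\mathcal A_{\mathcal V}).$$

The measure describes the poles of the ratio of two noise filters, each pole having weight $2/\log N$. The bound on its mass expresses the order constraint. The bound on its potential keeps the zeros of that ratio in $D_\rho$.

**Theorem 1.** *Let Assumption 1 hold, and put $\mu^*=1/(4\log(1/\rho))$.*

*(a) For every non-empty $\mathcal B$,*
$$0<\alpha(\mathcal B)\le\min_{j\in\mathcal B}\frac{\log|a_j|}{\log\rho}<1.$$
*The middle inequality is an equality if and only if $\mu\ge\mu^*$.*

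*(b) Let $\mu<\mu^*$ and let $a_j$ be real. For a closed arc $I$ of $|z|=\rho$, let $h_I$ be harmonic in the unit disc minus $I$, with value one on $I$ and zero on the unit circle. Choose $I$ centred at the point nearest to $a_j$, with its length determined by $h_I(0)=\mu/\mu^*$. Then*
$$\alpha(\{j\})=h_I(a_j).$$

*Proof.* See Appendix A. ∎

### 4.2 How well a noise filter can hide a slow mode

The data determine $V$ to an accuracy of about $N^{-1/2}$. The next result gives the displacement of the slow modes that is compatible with this accuracy.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For each $\epsilon>0$ there is $\tau>0$ such that the following holds for large $N$. If $(\theta,H)$ and $(\tilde\theta,\tilde H)$ belong to $\mathcal P_N$ and $\|\tilde V/V-1\|_\infty\le N^{-1/2+\tau}$, then some admissible $\nu$ satisfies*
$$|a_j(\tilde\theta)-a_j(\theta)|^2\le N^{-1+U^\nu(a_j)+\epsilon}\quad\text{for all }j\in\mathcal A.$$

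*(b) Let $\mathcal V\ne\{0\}$ be a subspace, and let $0<\beta<\alpha(\mathcal A_{\mathcal V})$. For large $N$ there are filters $H_\theta\in\mathcal H_\mu$, indexed by*
$$\theta\in\theta_o+\mathcal V,\qquad\|\theta-\theta_o\|\le N^{-(1-\beta)/2},$$
*such that $\|H_\theta-1\|_\infty\to0$ uniformly, $V_\theta=S(q,\theta)H_\theta$ is continuously differentiable in $\theta$, and*
$$\|\partial_v\log V_\theta\|_\infty\le CN^{-\beta/2}\quad\text{for all unit }v\in\mathcal V.$$

*Proof.* See Appendix B. ∎

### 4.3 Minimax risk

**Theorem 3.** *Let Assumptions 1–3 hold. For every $\kappa\in[0,\infty]$,*
$$\mathcal E_N=N^{-1+\min\{\kappa,\alpha_+\}+o(1)}.$$

*Proof.* See Appendix D. ∎

By Theorem 1, $\alpha_+<1$ exactly when every parameter direction moves a slow mode. In that case the plant can be estimated at a polynomial rate with no reference, even in the infinite-order class.

**Theorem 4.** *Let Assumptions 1–3 hold, with $0\le\kappa<1$.*

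*(a) If $\kappa<\alpha_-$, then $\mathcal R_N=d-N^{-(\alpha_--\kappa)+o(1)}$.*

*(b) If $\kappa>\alpha_-$, then $\limsup_{N\to\infty}\mathcal R_N<d$.*

*(c) If $\mu\ge\mu^*$ and no slow mode has modulus $\rho^\kappa$, then $\mathcal R_N\to\dim\mathcal V_\kappa$, where*
$$\mathcal V_\kappa=\{v\in\mathbb R^d:\ \partial_va_j(\theta_o)=0\text{ whenever }|a_j|>\rho^\kappa\}.$$

*Proof.* See Appendix D. ∎

For a reference of fixed power, the covariance of semi-parametric WNSF is therefore minimax to first order, and the best relative improvement is $N^{-\alpha_-+o(1)}$. In part (c), the limiting risk is the same as if all modes outside the radius $\rho^\kappa$ were known.

These gains are larger than what the localization of $\theta$ provides. In open loop, the argument of Appendix D.1, with $H=1$ and a prior of radius $1/\log N$, gives $d-\mathcal R_N\le C\Lambda^{-1}\log^2N$.

## 5 Examples

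### 5.1 A resonant plant

The second simulation of Galrinho et al. (2019b) uses
$$G=\frac{q^{-1}-0.8q^{-2}}{1-0.95q^{-1}+0.9q^{-2}},\qquad K=0.2,$$
so that $P=1-0.75q^{-1}+0.74q^{-2}$. We take $\rho=e^{-0.2}\approx0.819$, the decay rate of the noise in that simulation. The random filters drawn there need not belong to $\mathcal H_\mu$, since their zeros are unrestricted.

The zeros of $F$ and $P$ form complex pairs of moduli $\sqrt{0.9}$ and $\sqrt{0.74}$. All four are slow, and together they determine $\theta$. Here $\mu^*=1.25$, and for $\mu\ge\mu^*$,
$$\alpha_-=-2.5\log0.9\approx0.263,\qquad\alpha_+=-2.5\log0.74\approx0.753.$$
The table gives the resulting risks, with rounded exponents and factors $N^{o(1)}$ omitted.

| Reference | $\mathcal E_N$ | $\mathcal R_N$ (benchmark: 4) |
|---|---|---|
| $\kappa=0$ | $N^{-1}$ | $4-N^{-0.263}$ |
| $\alpha_-<\kappa<\alpha_+$ | $N^{-(1-\kappa)}$ | tends to 2 |
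| $\alpha_+<\kappa<1$ | $N^{-0.247}$ | tends to 0 |
| none | $N^{-0.247}$ | not applicable |

### 5.2 A single slow mode

Let $G=\theta q^{-1}$ and $K=1$, with $\rho<|\theta_o|<1$. The only slow mode is $-\theta_o$. For $\mu<\mu^*$, Theorem 1(b) gives $\alpha_-=\alpha_+=h_I(-\theta_o)$. The noise is thus worth $N^{1-h_I(-\theta_o)+o(1)}$ samples of a unit-power reference. As the noise order grows, the arc $I$ lengthens, and it closes into a circle at $\mu=\mu^*$.

## 6 Conclusion

Under a stability margin, high-order noise remains informative about the slow poles of a feedback system. For Gaussian noise, a known stable controller and simple slow modes, we have found the exact exponents of this information. They show that the semi-parametric covariance admits only a vanishing improvement when $\kappa<\alpha_-$, and a first-order improvement when $\alpha_-<\kappa<1$.

We have not determined the factors $N^{o(1)}$, or the limit of $\mathcal R_N$ at $\kappa=\alpha_-$. We also leave open whether a least-squares method can attain the bounds without knowing $\rho$.

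## Appendix A. Auxiliary Result and Proof of Theorem 1

### A.1 Dilation of measures

Let $\rho_1,\rho_2$ be close to $\rho$, and let $\nu$ be carried by $D_{\rho_1}$ with $U^\nu\le1$. Let $\hat\nu$ be its image under $z\mapsto tz$, where $t=\rho_2/\rho_1$. Then
$$U^{\hat\nu}\le1+C|\rho_1-\rho_2|,\qquad|U^{\hat\nu}(a_j)-U^\nu(z)|\le C\big(|\rho_1-\rho_2|+|z-a_j|\big), \tag{2}$$
the second bound holding for $z$ near $a_j$.

To see this, note first that the mass is bounded, because $|\nu|\log(1/\rho_1)\le U^\nu(0)\le1$. Moreover,
$$g(tz,t\zeta)-g(z,\zeta)=\log\frac{|1-t^2\bar\zeta z|}{t|1-\bar\zeta z|}=O(|1-t|).$$
This proves the first bound on a fixed disc that contains the support in its interior. The maximum principle extends it to the unit disc. The second bound follows from the smoothness of $g$ off the diagonal.

### A.2 Proof of Theorem 1(a)

For admissible $\nu$, the maximum principle gives
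$$U^\nu(z)\le\log|z|/\log\rho,\qquad\rho<|z|<1. \tag{3}$$
The uniform measure on $|z|=\rho$ with mass $4\min\{\mu,\mu^*\}$ is admissible. Its potential in the annulus is $\min\{1,\mu/\mu^*\}\log|z|/\log\rho$. This proves positivity, and equality for $\mu\ge\mu^*$.

Let $\mu<\mu^*$. The difference between the two sides of (3) is non-negative and harmonic. Its mean on $|z|=|a_j|$ is $(4\mu^*-|\nu|)\log(1/|a_j|)$. By Harnack's inequality, its value at $a_j$ is at least $c(\mu^*-\mu)$, uniformly in $\nu$. ∎

### A.3 Proof of Theorem 1(b)

By reflection, assume $a=a_j>0$. The value $h_I(0)$ increases continuously from zero to one with the length of $I$, so the stated arc exists. Write $h_I=U^{\nu_I}$, where $\nu_I$ is the equilibrium measure on $I$, normalized to have potential one there. Evaluation at zero gives $|\nu_I|=4\mu$. Hence $\nu_I$ is admissible and $\alpha(\{j\})\ge h_I(a)$.

For the converse, let $\sigma$ be the part on $I$ of the harmonic measure at $a$ of the slit disc. Then $|\sigma|=h_I(a)$, and $g_I=g(\cdot,a)-U^\sigma$ is the Green function of the slit disc.

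Near the upper endpoint $z_0$ of $I$, use the coordinate $t=i\log(z/z_0)$, in which $I$ lies on the positive axis. By reflection in the variable $\sqrt t$, both $g_I$ and $1-h_I$ have expansions $\operatorname{Im}\sum_{k\ge1}c_kt^{k/2}$ with real coefficients. Both functions are positive off $I$, so both have $c_1>0$. Choose $\lambda>0$ such that the square-root term cancels in
$$\phi=g_I-\lambda(1-h_I)=g(\cdot,a)-U^{\sigma-\lambda\nu_I}-\lambda.$$

The angular derivative $\dot\phi$ is harmonic off $I\cup\{a\}$. It vanishes on the unit circle and on $I$, including at the endpoints because of the choice of $\lambda$. By symmetry, it also vanishes on the real axis away from $a$. Near $a$, it equals $-a\operatorname{Im}z/|z-a|^2+o(1)$. The maximum principle therefore gives $\dot\phi\le0$ in the upper half of the slit disc.

This has two consequences. First, $\phi\le0$ on $|z|=\rho$, and hence on $D_\rho$. Second, $\sigma-\lambda\nu_I\ge0$. Indeed, its density is $1/(2\pi)$ times the sum of the two normal derivatives of $\phi$ pointing away from $I$. Since $\dot\phi$ is non-positive and vanishes on $I$, this sum is non-increasing along the upper half of $I$. It tends to zero at $z_0$, so it is non-negative. The lower half follows by symmetry.

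For any admissible $\nu$, we conclude that
$$U^\nu(a)\le\lambda|\nu|+\int U^\nu\,d(\sigma-\lambda\nu_I)\le4\mu\lambda+|\sigma|-\lambda|\nu_I|=h_I(a).\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Take $\tau\le1/8$, and fix $\rho_1>\rho$ close to $\rho$. Factor
$$Z=\frac{\tilde V}{V}=Z_0\prod_{j\in\mathcal A}\frac{z-z_j}{z-p_j},\qquad\{z_j,p_j\}=\{a_j(\theta),a_j(\tilde\theta)\}.$$
The function $Z_0$ is analytic and has no zeros in $|z|>\rho$. If $\mu<\infty$, it is rational with at most $2\mu\log N+C$ poles, all in $D_\rho$.

**A preliminary bound.** The function
$$Y=\frac{Z'}Z\prod_j(z-z_j)(z-p_j)$$
is analytic in $|z|>\rho$. By (1) and Cauchy's estimate, $|Y|\le C\log N$ on $|z|=(\rho+\rho_1)/2$. The bound $|Z-1|\le N^{-3/8}$ extends to $|z|\ge1$ by the maximum principle, so $|Y|\le CN^{-3/8}$ on $|z|=2$. The three-circles theorem gives $|Y|\le N^{-c}$ on $\rho_1\le|z|\le2$.

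Integrate $Z'/Z$ inwards from the unit circle, along paths of bounded length that stay away from the slow modes. This yields $Z=1+o(1)$ on $|z|=\rho_1$.

**Construction of the measure.** Let $f=(Z-1)\prod_j(z-p_j)$ and, with $C$ large enough,
$$\phi=\frac2{\log N}\log\frac{|f|}{CN^{-1/2+\tau}}.$$
Then $\phi$ is subharmonic in $|z|>\rho$. It is at most zero on the unit circle and at most one on $|z|=\rho_1$.

Suppose $\mu<\infty$. Let $\nu_0$ give weight $2/\log N$ to each pole of $f$ in the unit disc, with multiplicity. Then $|\nu_0|\le4\mu+o(1)$. Multiplying $f$ by the Blaschke product of these poles and applying the maximum principle shows that $\phi\le U^{\nu_0}$ in the unit disc.

Let $\phi_1$ be harmonic in the unit disc off $|z|=\rho_1$, equal to $\min\{1,U^{\nu_0}\}$ on that circle, and zero on the unit circle. Since $\min\{1,U^{\nu_0}\}$ is superharmonic, it dominates $\phi_1$. Consequently $\phi_1$ is superharmonic as well. By the Riesz representation, $\phi_1=U^{\nu_1}$ for a positive measure $\nu_1$ on $|z|=\rho_1$. Averaging $U^{\nu_1}\le U^{\nu_0}$ over a larger circle gives $|\nu_1|\le|\nu_0|$.

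If $\mu=\infty$, define $\phi_1$ and $\nu_1$ using the boundary value one instead. In both cases $U^{\nu_1}\le1$, and $\phi\le U^{\nu_1}$ on $\rho_1\le|z|\le1$.

If $z_j\ne p_j$, then $Z(z_j)=0$, so $|f(z_j)|\ge c|z_j-p_j|$. Hence, for every $j$,
$$|z_j-p_j|^2\le CN^{-1+2\tau+U^{\nu_1}(z_j)}.$$
Dilate $\nu_1$ onto $D_\rho$ and scale it down to make it admissible. By (2), the resulting $\nu$ satisfies
$$U^{\nu_1}(z_j)\le U^\nu(a_j)+C(\rho_1-\rho)+o(1),$$
with $C$ independent of $\rho_1$. Taking $\tau$ and $\rho_1-\rho$ small completes the proof. ∎

### B.2 Part (b)

Put $\mathcal B=\mathcal A_{\mathcal V}$. For $\theta$ in the stated ball, factor
$$\frac{S(z,\theta)}{S(z,\theta_o)}=s(z)t(z),\qquad s(z)=\prod_{j\in\mathcal B}\frac{z-z_j}{z-p_j}=1+\sum_{j\in\mathcal B}\frac{s_j}{z-p_j},$$
where $\{z_j,p_j\}=\{a_j(\theta),a_j\}$. The residues $s_j$ are smooth in $\theta$ and are $O(N^{-(1-\beta)/2})$. The factor $t$ has bounded order, its poles and zeros lie in $|z|<\rho$, and $t=1+o(1)$ on $|z|\ge\rho$.

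If $\mathcal B$ is empty, take $H_\theta=1/t$. Otherwise we proceed in three steps.

**Choice of the measure.** The modes in $\mathcal B$ are closed under conjugation. Averaging a measure with its reflection therefore gives a symmetric admissible measure whose potential exceeds $\beta$ at these modes.

Dilate this measure into $D_{\rho_2}$, where $\rho_2<\rho_1<\rho$ are close to $\rho$. Then replace each point mass by its Poisson measure on $|z|=\rho_1$. The latter operation preserves the mass and the potential outside that circle, and increases the potential nowhere. Finally, scale the measure down slightly. By (2), we obtain a symmetric measure $\nu$ on $|z|=\rho_1$, with a positive continuous density, such that
$$|\nu|<4\mu,\qquad\sup U^\nu<1,\qquad\min_{j\in\mathcal B}U^\nu(a_j)>\beta.$$

**Discretization.** Let $k=2\lfloor|\nu|\log N/8\rfloor$. Starting at the point $\rho_1$, divide the circle into $k$ arcs of equal mass. Let $b_1,\dots,b_k$ be their midpoints, and put $c_i=(1-k^{-2})b_i$. Define the real Blaschke product
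$$B(z)=\prod_{i=1}^k\frac{z-b_i}{1-\bar b_iz}\cdot\frac{z-c_i}{1-\bar c_iz}.$$
Its zeros, weighted by $2/\log N$, converge weakly to $\nu$. Hence, on fixed small discs around the modes in $\mathcal B$,
$$|B|+|B'|\le CN^{-\beta/2}. \tag{4}$$

We also claim that, for some $\tau>0$,
$$|B'(b)|^{-1}\le N^{1/2-2\tau}\quad\text{at every zero }b\text{ of }B. \tag{5}$$
Indeed, $-\log|B'(b)|\le\sum_{\zeta\ne b}g(b,\zeta)$, where the sum is over the other zeros. Replace $g$ by $\min\{g,T\}$ for a fixed $T$. By weak convergence, the sum is then at most $\frac12(\sup U^\nu+o(1))\log N$, uniformly in $b$.

The zero paired with $b$ is at distance $\rho_1k^{-2}$ from it, and pairs that are $i$ positions away are at distance at least $ci/k$. The part removed by the truncation is therefore at most
$$C\log k+C\sum_{i\ge1}\big(\log(Ck/i)-T\big)_+\le C\log k+Cke^{-T}.$$
Taking $T$ large proves (5).

**Interpolation.** We seek functions
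$$A_1=\sum_i\frac{\lambda_i}{z-c_i},\qquad A_2=\sum_i\frac{\sigma_i}{z-b_i},\qquad E=\frac1B\sum_{j\in\mathcal B}\frac{x_j}{z-p_j}$$
that satisfy
$$s(1+A_1)-(1+A_2)=E. \tag{6}$$
Both sides vanish at infinity and have at most simple poles. Thus (6) is equivalent to equality of the residues:
$$\lambda_i=\frac1{s(c_i)B'(c_i)}\sum_j\frac{x_j}{c_i-p_j},\qquad
\sigma_i=\frac{-1}{B'(b_i)}\sum_j\frac{x_j}{b_i-p_j},$$
$$x_j=x_j^0\big(1+A_1(p_j)\big),\qquad\text{where }x_j^0=B(p_j)s_j.$$
Eliminating the $\lambda_i$ leaves a linear system of fixed size,
$$x=x^0+\operatorname{diag}(x^0)Qx.$$

Write $\partial$ for a derivative in a unit direction of $\mathcal V$. By (4), (5) and $k=O(\log N)$,
$$x^0=O(N^{-1/2}),\qquad\partial x^0=O(N^{-\beta/2}),\qquad\|Q\|+\|\partial Q\|=O(N^{1/2-\tau}).$$
Thus $\operatorname{diag}(x^0)Q=O(N^{-\tau})$, and the system has a unique smooth solution, with $x=O(N^{-1/2})$. Differentiating the system gives $\partial x=O(N^{-\beta/2})$. Uniqueness and conjugate symmetry imply that $A_1$, $A_2$ and $E$ are real rational functions. On $|z|\ge\rho$,
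$$|A_1|+|A_2|=O(N^{-\tau}),\qquad|\partial A_2|=O(N^{(1-\beta)/2-\tau}). \tag{7}$$

Now define
$$H_*=\prod_{i=1}^k\frac{z-c_i}{z-b_i},\qquad H_\theta=\frac{H_*}{t}\cdot\frac{1+A_1}{1+A_2}.$$
The product $tH_\theta$ is a ratio of monic polynomials of degree $k$. The order of $H_\theta$ is therefore at most $k+C\le\mu\log N$. On $|z|\ge\rho$ we have $H_*=1+O(1/k)$, and hence $H_\theta=1+o(1)$. In particular, $H_\theta$ has no poles or zeros there, and $H_\theta\in\mathcal H_\mu$.

By (6),
$$V_\theta=S(q,\theta_o)H_*\Big(1+\frac E{1+A_2}\Big).$$
On the unit circle $|B|=1$, so $E=O(N^{-1/2})$ and $\partial E=O(N^{-\beta/2})$. Together with (7), this gives $\|\partial\log V_\theta\|_\infty\le CN^{-\beta/2}$. ∎

## Appendix C. Analysis of Algorithm 1

### C.1 Reduction to a finite regression

Uniformly over $\mathcal P_N$, we have $c\le|V|\le C$ on the unit circle. By (1), the $k$th coefficients of $V$, $V^{-1}$ and $\log V$ are at most $N^C\lambda^k$ for some $\lambda<1$. Those of $GS$ and its first three $\theta$-derivatives are at most $C\lambda^k$. All tails beyond lag $n$ are thus $O(N^{-\infty})$.

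Consequently, the law of $y$ is within $O(N^{-\infty})$ in total variation of the law given by
$$y=X\eta(\theta)+w,\qquad w\sim\mathcal N(0,\Sigma),\qquad\Sigma=\mathcal T(V)\mathcal T(V)^\top.$$
Our estimators are polynomially bounded, so we may use this model for the upper bounds. All variables below have polynomially bounded moments. A bound $\xi\prec x_N$ therefore also gives $\mathbb E\|\xi\|\le N^{o(1)}x_N$.

Let $D$ be the Jacobian of $\eta$. By coprimeness, $\partial_vG\ne0$ for $v\ne0$. Hence the singular values of $D$ are bounded below for large $N$, and $\eta$ is uniformly bi-Lipschitz on $\Theta$. For $\kappa<\infty$, Assumption 3 places the eigenvalues of $X^\top X/\Lambda$ in $[c,C]$. Put
$$W=X^\top\Sigma^{-1}X/\Lambda,\qquad\bar M=\Lambda D^\top WD.$$
Since $\psi_t=V^{-1}\nabla_\theta(GS)r_t$, we obtain
$$M_N=\bar M+O(N^{-\infty}),\qquad c\Lambda I\le M_N\le C\Lambda I, \tag{8}$$
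$$\|M_N(\tilde\theta,\tilde H)-M_N(\theta,H)\|\le C\Lambda\big(\|\tilde\theta-\theta\|+\|\tilde V-V\|_\infty\big)+O(N^{-\infty}). \tag{9}$$

### C.2 The estimate from the noise

We have $\|\Pi w\|\prec1$ and $\|w\|\prec\sqrt N$. The sample autocovariances of $\hat w$ and $w$ therefore differ by $O_\prec(N^{-1/2})$.

Each sample autocovariance of $w$ is a Gaussian quadratic form whose matrix has Frobenius norm $O(N^{-1/2})$. It is thus within $O_\prec(N^{-1/2})$ of its mean. For lags up to $n$, this mean is within $O(n/N)$ of the corresponding Fourier coefficient of $|V|^2$. It follows that $\|\hat\Phi-|V|^2\|_\infty\prec N^{-1/2}$. The choice of $\tilde V$ then gives $\|\log|\tilde V/V|\|_\infty\prec N^{-1/2}$.

The filter $\log(\tilde V/V)$ is strictly causal, so each of its coefficients is at most twice this last norm in modulus. Summing up to lag $n$ and exponentiating, we obtain
$$\|\tilde V/V-1\|_1\prec N^{-1/2},\qquad\|\tilde V^{-1}-V^{-1}\|_1\prec N^{-1/2}. \tag{10}$$
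The second bound uses $\|V^{-1}\|_1\le Cn$. Theorem 2(a) and (3) now yield
$$\min_j|a_j(\tilde\theta)-a_j(\theta)|^2\prec N^{-1+\alpha_-}, \tag{11}$$
$$|a_j(\tilde\theta)-a_j(\theta)|^2\prec N^{-1+\log|a_j|/\log\rho}\quad\text{for each }j. \tag{12}$$

We also have
$$\|\tilde\theta-\theta\|^2\prec N^{-1+\alpha_+}. \tag{13}$$
This is trivial if $\alpha_+=1$. Otherwise, take $\nu$ from Theorem 2(a) and let $\mathcal B=\{j:U^\nu(a_j)\le\alpha_+\}$. By the definition of $\alpha_+$, this set meets $\mathcal A_{\mathcal V}$ for every line $\mathcal V$. The map $\theta\mapsto(a_j(\theta))_{j\in\mathcal B}$ thus has an injective derivative at $\theta_o$, and it is bi-Lipschitz nearby. There are finitely many possible sets $\mathcal B$, so (13) follows.

### C.3 The estimate from the reference

**Lemma 1.** *Let $\kappa<1$ and $\Delta=\hat\theta^r-\theta$. In the model of Appendix C.1, there is a vector $\Delta_0\sim\mathcal N(0,\bar M^{-1})$, independent of $\hat w$, such that*
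$$\Delta-\Delta_0\prec\Lambda^{-1},\qquad\mathbb E[\Delta^\top\bar M\Delta]=d+O(N^{o(1)}\Lambda^{-1}).$$

*Proof.* We use the independence decomposition for feasible generalized least squares (Rothenberg, 1984). Define $\tilde\Sigma$ and $\tilde W$ with $\tilde V$ in place of $V$. By (10), $\tilde W-W\prec N^{-1/2}$. Let
$$\hat\eta=(\Lambda\tilde W)^{-1}X^\top\tilde\Sigma^{-1}y,\qquad\xi=(\Lambda W)^{-1}X^\top\Sigma^{-1}w.$$
The Gaussian vector $\xi$ has covariance $(\Lambda W)^{-1}$, so $\xi\prec\Lambda^{-1/2}$. It is uncorrelated with $\hat w$, and hence independent of it. The vector $w-X\xi$ is a linear function of $\hat w$. Therefore
$$b:=\hat\eta-\eta(\theta)-\xi=(\Lambda\tilde W)^{-1}X^\top(\tilde\Sigma^{-1}-\Sigma^{-1})(w-X\xi)$$
is a function of $\hat w$.

Let $J=\mathcal T(q^{-1})$. By (10), $\tilde\Sigma^{-1}-\Sigma^{-1}$ is a combination of the matrices $(J^i)^\top J^k$, $0\le i,k<N$, whose coefficients have absolute sum $O_\prec(N^{-1/2})$. Each vector $X^\top(J^i)^\top J^k(w-X\xi)$ is centred Gaussian with covariance at most $C\Lambda I_n$. A union bound gives $b\prec(N\Lambda)^{-1/2}\le\Lambda^{-1}$.

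Step 2 minimizes the $\tilde W$-norm of $\hat\eta-\eta(\vartheta)$. Since $\eta$ is bi-Lipschitz, $\Delta\prec\Lambda^{-1/2}$. In particular, the minimizer is interior except with probability $O(N^{-\infty})$.

Put $A=(D^\top WD)^{-1}D^\top W$, and define $\tilde A$ with $\tilde W$ in place of $W$. Expanding the normal equations to first order gives $\Delta=\tilde A\xi+O_\prec(\Lambda^{-1})$. Substituting this in their second-order terms gives
$$\Delta=A\xi+\big[(\tilde A-A)\xi+\tilde Ab+Q_2(\xi)\big]+O_\prec(\Lambda^{-3/2}).$$
Here $Q_2$ is a homogeneous quadratic map of bounded norm, whose coefficients depend on the data only through $\hat w$.

Set $\Delta_0=A\xi$. The bracket is $O_\prec(\Lambda^{-1})$, which proves the first claim. Given $\hat w$, each term in the bracket has zero cross-moment with $\Delta_0$. For the last two terms, this holds because odd Gaussian moments vanish. For the first, it follows from $\mathbb E[\xi\Delta_0^\top]=D\bar M^{-1}$ and $(\tilde A-A)D=0$. Expanding $\Delta^\top\bar M\Delta$ proves the second claim. ∎

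## Appendix D. Proofs of Theorems 3 and 4

### D.1 Lower bounds

Take the family of Theorem 2(b) for a subspace $\mathcal V$ of dimension $k\ge1$. Write $\theta=\theta_o+Tx$, where the columns of $T$ are an orthonormal basis of $\mathcal V$. Give $x$ the prior density
$$\pi(x)\propto\big(1-N^{1-\beta}\|x\|^2\big)_+^2.$$
Its Fisher information is $O(N^{1-\beta})$, and the family lies in $\mathcal P_N$ for large $N$.

Since $V_\theta$ is monic, the log-likelihood is $-\frac12\|\mathcal T(V_\theta^{-1})(y-\mathcal T(GS)r)\|^2$ up to a constant. With the strictly causal filter $\chi=\nabla_x\log V_\theta$, the joint score is
$$\ell=\sum_te_t\big(T^\top\psi_t+\chi(q)e_t\big)+\nabla\log\pi(x).$$
The summands are martingale differences, and $\psi_t$ is deterministic given $x$. By Theorem 2(b),
$$\mathbb E[\ell\ell^\top\mid x]=T^\top M_NT+\Omega(x),\qquad\Omega(x)\ge0,\qquad\mathbb E\operatorname{tr}\Omega(x)\le CN^{1-\beta}.$$
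For any estimator with finite Bayes risk, integration by parts in $x$ gives
$$\mathbb E[(\hat\theta-\theta)\ell^\top]=T. \tag{14}$$

**Theorem 3.** Choose a line $\mathcal V$ that attains $\alpha_+$. The Cauchy–Schwarz inequality, (8) and (14) give
$$\mathcal E_N\ge\frac c{\Lambda+N^{1-\beta}}\quad\text{for every }0<\beta<\alpha_+.$$
This includes the case $r=0$, where $\Lambda=0$.

**Theorem 4.** Let $A$ be a constant matrix with $AT=I_k$. By (14), $k=\mathbb E[\ell^\top A(\hat\theta-\theta)]$. The Cauchy–Schwarz inequality in the metric $M_N$ gives
$$\mathcal R_N\ge\frac{k^2}{\mathbb E\operatorname{tr}(AM_N^{-1}A^\top T^\top M_NT)+CN^{\kappa-\beta}}. \tag{15}$$

For part (a), take $\mathcal V=\mathbb R^d$ and $A=T=I$. The trace is exactly $d$, so
$$d-\mathcal R_N\le CN^{\kappa-\beta}\quad\text{for every }0<\beta<\alpha_-.$$

For part (c), take $\mathcal V=\mathcal V_\kappa$; there is nothing to prove if this space is zero. Every mode it moves has modulus below $\rho^\kappa$. By Theorem 1(a), or by $\alpha(\emptyset)=1$, we can choose $\beta>\kappa$. Put $M_o=M_N(\theta_o,1)$ and $A=(T^\top M_oT)^{-1}T^\top M_o$. By (9), $M_N=M_o+o(\Lambda)$ uniformly on the family. The trace in (15) therefore tends to $k$, and $\liminf\mathcal R_N\ge k$.

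### D.2 Upper bounds

**Theorem 3.** If $\kappa\ge\alpha_+$, use $\tilde\theta$ and (13). Otherwise $\kappa<1$, and Lemma 1 gives $\mathbb E\|\hat\theta^r-\theta\|^2=O(\Lambda^{-1})$. This completes the proof of Theorem 3.

**Theorem 4(a) and (b).** Fix $0<\epsilon<1-\alpha_-$ and a large constant $s_0$. In Step 3, take
$$\delta^2=\max\{N^{-1+\alpha_-+\epsilon},\ s_0/\Lambda\},\qquad s=\Lambda\delta^2\ge s_0.$$
Then $\delta$ decays like a power of $N$. For $i=1,2,3$, the $i$th derivatives of $\Psi$ are $O(\delta^{-i})$ on $\Theta$.

The function $\sqrt{1+|z|^2}$ is convex on $\mathbb R^2$, and its Hessian is at least $2^{-3/2}I$ on $|z|\le1$. By the chain rule, $\operatorname{tr}\nabla^2\Psi(\theta)\ge-C/\delta$ always. If $|a_j(\theta)-a_j(\tilde\theta)|\le\delta$ for some $j$, then the trace is at least $c/\delta^2-C/\delta$, because $\nabla a_j\ne0$. By (11), this event has probability tending to one. Hence
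$$\mathbb E\operatorname{tr}\nabla^2\Psi(\theta)\ge c/\delta^2. \tag{16}$$

The loss of the estimate from Step 3 is
$$\Delta^\top\bar M\Delta-2\gamma\Lambda^{-1}\Delta^\top\bar M\nabla\Psi(\theta+\Delta)+O(\gamma^2/s).$$
By Taylor's formula and Lemma 1,
$$\Lambda^{-1}\Delta^\top\bar M\nabla\Psi(\theta+\Delta)=\Lambda^{-1}\Delta_0^\top\bar M\big[\nabla\Psi(\theta)+\nabla^2\Psi(\theta)\Delta_0\big]+O(\delta^{-3}\|\Delta\|^3)+O_\prec(\delta/s).$$
The function $\Psi$ is determined by $\hat w$, which is independent of $\Delta_0$. The first term on the right thus has expectation $\Lambda^{-1}\mathbb E\operatorname{tr}\nabla^2\Psi(\theta)$. Lemma 1 also gives $\mathbb E\|\Delta\|^3\le C\Lambda^{-3/2}$. With (16), the normalized risk is at most
$$d-\frac1s\Big(c\gamma-C\gamma^2-C\gamma s^{-1/2}-N^{o(1)}\delta\Big),$$
uniformly over $\mathcal P_N$. The constants $c$ and $C$ do not depend on $\gamma$ or $s_0$.

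Choose $\gamma$ small and $s_0$ large. For large $N$ we obtain
$$d-\mathcal R_N\ge c\min\{N^{\kappa-\alpha_--\epsilon},\,1\}.$$
Since $\epsilon$ is arbitrarily small, this proves (b) and, with Appendix D.1, also (a).

**Theorem 4(c).** Let $k=\dim\mathcal V_\kappa$. If $k=d$, use $\hat\theta^r$. Otherwise, consider the real and imaginary parts of the modes with $|a_j|>\rho^\kappa$. Select $d-k$ of them with independent gradients at $\theta_o$, and collect them in $m(\theta)$. Let $\Gamma$ be the Jacobian of $m$ at $\theta_o$. With $\tilde M=M_N(\tilde\theta,\tilde H)$, replace Step 3 by
$$\hat\theta=\hat\theta^r-\tilde M^{-1}\Gamma^\top(\Gamma\tilde M^{-1}\Gamma^\top)^{-1}\big(m(\hat\theta^r)-m(\tilde\theta)\big).$$

By (12), $m(\tilde\theta)-m(\theta)\prec N^{-c}\Lambda^{-1/2}$. By (8)–(10), $\tilde M=\bar M+O(\Lambda/\log N)$ except with probability $O(N^{-\infty})$. Lemma 1 then shows that $\hat\theta-\theta$ equals
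$$\Delta_0-\bar M^{-1}\Gamma^\top(\Gamma\bar M^{-1}\Gamma^\top)^{-1}\Gamma\Delta_0$$
plus a remainder of mean square $o(\Lambda^{-1})$, uniformly over $\mathcal P_N$. The displayed vector is the $\bar M$-orthogonal projection of $\Delta_0$ onto $\mathcal V_\kappa$. Its normalized loss is chi-square with $k$ degrees of freedom. Hence $\limsup\mathcal R_N\le k$. ∎
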